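# Parameter estimation of ODE's via regression splines: a short proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** The parameters of a differential equation can be estimated by fitting a spline to the data and then matching its derivative with the vector field. Brunel stated that this two-step estimator is asymptotically normal, at the rate $\sqrt n$ when the weight of the matching criterion vanishes at the boundary and at a nonparametric rate otherwise. We derive both conclusions from one deterministic inequality and one variance formula. The only results quoted are Lindeberg's theorem and three textbook facts about splines. The mesh condition of the original statement must be corrected: it contradicts another of the hypotheses, and the conclusions are false if that hypothesis is dropped instead.

## 1. Introduction

Many dynamic phenomena are modelled by a system

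$$\dot x(t)=F(t,x(t),\theta),\qquad t\in[0,1],\tag{1.1}$$

whose state $x(t)\in\mathbb R^d$ is observed with noise and whose parameter $\theta\in\Theta\subset\mathbb R^p$ is unknown. Fitting solutions to the data requires repeated numerical integration. Varah [13] avoided this by smoothing the data first, and then choosing the parameter for which the smoothed curve comes closest to solving (1.1).

Brunel [3] studied this method with a weighted $L^2$ criterion and least squares splines of mesh size $h$. His main result, Theorem 3.1, asserts asymptotic normality. The error is of order $n^{-1/2}$ if the weight vanishes at both ends, and of order $(nh)^{-1/2}$ otherwise. In the second case the best mesh gives $n^{-(m+1)/(2m+3)}$ for a field of class $C^m$. His argument linearizes the estimator by continuous mapping in function spaces. It then checks the hypotheses of a theorem of Andrews [1] on series estimators, using the eigenvalue, variance and bias results of Zhou, Shen and Wolfe [14].

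Gugushvili and Klaassen [7] pointed out that the proofs of [3] are incomplete and need further conditions. They proved $\sqrt n$-consistency for a kernel first step, a $C^4$ solution, and Gaussian or bounded errors. Bhaumik and Ghosal [2] proved a Bayesian analogue for splines, with a $C^5$ curve and $o(n^{1/8})$ knots. Both papers use weights that vanish at the boundary.

We prove all of Brunel's conclusions, in any dimension, for fields of low smoothness and errors with two moments. Multiplying two Taylor expansions shows that the error of the estimator is a linear form in the error of the spline, up to an explicit remainder. The standard deviation of such a form is a dual norm on the spline space. This norm stays bounded for an integral and is of order $h^{-1/2}$ for a boundary value, which gives the two rates. A single application of Lindeberg's theorem covers both.

The condition $n^{1/2}h\to0$ printed in [3] cannot be kept. It excludes the optimal mesh of the same theorem. It also contradicts the consistency of the estimated derivative, which that theorem assumes, so the literal statement is vacuously true. We retain the consistency assumption, which is equivalent to $nh^3\to\infty$, and correct the mesh condition.

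The ingredients have known sources. The linear form and its integration by parts are Brunel's, and explicit remainders appear in [7, 2]. Riesz representers are a standard tool for series estimators [4], and normality under small leverages goes back to Huber [9]. The comparison of empirical and theoretical norms follows [14]. Sup-norm stability of spline regression is known from [14, 8], and our proof of it is a band matrix argument in the spirit of Demko [5]. The gain in bias from orthogonality is used by Newey [11].

Section 2 describes the estimator and proves its consistency. Section 3 proves the theorem. Section 4, which is not used in that proof, justifies the change in the mesh condition.

## 2. Two-step estimator

### 2.1. Statistical model

Let $x^*$ solve (1.1) for the parameter $\theta^*$. At deterministic times $0\le t_1<\dots<t_n\le1$ we observe

$$y_i=x^*(t_i)+\epsilon_i .$$

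The errors are i.i.d. and centered, with finite nonsingular covariance matrix $\Sigma$. (Nonsingularity is automatic when they have a density, as in [3].)

We write $\lesssim$ for inequality up to a constant, and $\asymp$ when it holds in both directions. Integrals are over $[0,1]$. We put $\|f\|_{H^1}=\|f\|_2+\|\dot f\|_2$, so that $\|f\|_\infty\le\|f\|_{H^1}$.

### 2.2. Principle and assumptions

Fix a continuous weight $w\ge0$. For a curve $x$, let $\theta_x$ denote any minimizer over $\Theta$ of

$$R_x(\theta)=\Big(\int|\dot x(t)-F(t,x(t),\theta)|^2\,w(t)\,dt\Big)^{1/2}.$$

Given an estimator $\hat x_n$ of $x^*$, the two-step estimator is $\hat\theta_n=\theta_{\hat x_n}$. As in [3], we suppose that it exists and is measurable.

Let $D_1F$ and $D_2F$ be the differentials in $x$ and $\theta$, and put

$$A(t)=D_1F(t,x^*(t),\theta^*),\qquad D(t)=D_2F(t,x^*(t),\theta^*),\qquad J=\int D^\top D\,w .$$

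**(A1)** The point $\theta^*$ is interior to $\Theta$, and $x^*\in C^{m+1}$ with $m\ge1$, as is the case when $F$ is $C^m$. The field $F$ is continuous. Near the curve $t\mapsto(t,x^*(t),\theta^*)$, the differentials $D_1F,D_2F$ are continuous, and Lipschitz in $(x,\theta)$ uniformly in $t$.

**(A2)** The map $F(t,\cdot,\theta)$ is Lipschitz, uniformly in $(t,\theta)$, on a set $\mathcal K$ containing the path of $x^*$. Either $\mathcal K$ contains the path of $\hat x_n$ almost surely, or it is a neighborhood of the path of $x^*$. Moreover $\inf_{|\theta-\theta^*|\ge\varepsilon}R_{x^*}(\theta)>0$ for every $\varepsilon>0$.

**(A3)** The matrix $J$ is nonsingular, and $wD\in H^1$.

These conditions are stated in [3], or used there tacitly to write the first order condition and to integrate by parts. The condition $wD\in H^1$ follows from (A1) when $F$ is autonomous and $w$ is Lipschitz.

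### 2.3. Consistency

In the next two propositions, $x=x^*+e$ is a deterministic $H^1$ curve with values in $\mathcal K$.

**Proposition 2.1.** *Under (A2), $\theta_x\to\theta^*$ as $\|e\|_{H^1}\to0$.*

*Proof.* The triangle inequality gives $\sup_\theta|R_x(\theta)-R_{x^*}(\theta)|\le C\|e\|_{H^1}$. Since $R_x(\theta_x)\le R_x(\theta^*)$ and $R_{x^*}(\theta^*)=0$, we get $R_{x^*}(\theta_x)\le2C\|e\|_{H^1}$. The last part of (A2) concludes. □

## 3. Asymptotics of the two-step estimator

### 3.1. Asymptotic representation

Define the $p\times d$ matrix functions $W=wJ^{-1}D^\top$ and $a=-\dot W-WA\in L^2$, and the linear map

$$\Gamma(f)=\int W(\dot f-Af)=\int af+W(1)f(1)-W(0)f(0).\tag{3.1}$$

The second expression comes from an integration by parts. It shows that $|\Gamma(f)|\lesssim\|f\|_\infty$.

**Proposition 3.1 (Linearization).** *Under (A1)–(A3), if $\|e\|_{H^1}$ is small enough, then*

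$$|\theta_x-\theta^*-\Gamma(e)|\lesssim\|e\|_{H^1}\big(\|e\|_2+|\Gamma(e)|\big).$$

*Proof.* Both $\|e\|_\infty$ and $\delta=\theta_x-\theta^*$ are small, the latter by Proposition 2.1. Put $U=D_2F(\cdot,x,\theta^*)-D$. By (A1), uniformly in $t$, we have $U=O(|e|)$ and

$$\begin{aligned}
D_2F(\cdot,x,\theta_x)&=D+U+O(|\delta|),\\
\dot x-F(\cdot,x,\theta_x)&=\dot e-Ae-D\delta+O(|e|^2+|\delta|^2).
\end{aligned}$$

The first order condition at $\theta_x$ says that the two left-hand sides are orthogonal in $L^2(w)$. Expanding their product and multiplying by $J^{-1}$ gives

$$\delta=\Gamma(e)+T+O\big(\|e\|_2^2+|\delta|\,\|e\|_{H^1}+|\delta|^2\big),\qquad T=J^{-1}\int wU^\top\dot e .\tag{3.2}$$

By Cauchy–Schwarz, $|T|\lesssim\|e\|_2\|\dot e\|_2$. The two error terms containing $\delta$ total at most $|\delta|/2$, so $|\delta|\lesssim|\Gamma(e)|+\|e\|_2\lesssim\|e\|_{H^1}$. Inserting these bounds in (3.2) proves the claim. □

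### 3.2. Two-step estimator with least squares splines

Let $\mathbb S$ be the space of splines of order $k\ge2$ on a partition of $[0,1]$ with mesh size $h=h_n$. Its elements are the $C^{k-2}$ functions that are polynomials of degree less than $k$ between knots. Let $Q_n$ be the empirical distribution function of the $t_i$. We use the following part of the setting of [3, 14].

**(A4)** We have $h\to0$, and all knot intervals have length $\asymp h$. Moreover $\Delta:=\sup|Q_n-Q|=o(h)$, where $Q$ has a density $q$ bounded away from $0$ and $\infty$.

Thus $K=\dim\mathbb S\asymp h^{-1}$. Also $nh\to\infty$, because $\Delta\ge1/(2n)$. We need three classical facts about such partitions.

**(S1)** For $s\in\mathbb S$, $\|\dot s\|_2\lesssim h^{-1}\|s\|_2$ and $\|s\|_\infty\lesssim h^{-1/2}\|s\|_2$. This is the equivalence of norms on polynomials, rescaled to each interval.

**(S2)** If $f\in C^r$ with $2\le r\le k$, some $s\in\mathbb S$ satisfies $\|f-s\|_\infty+h\|\dot f-\dot s\|_\infty\lesssim h^r$ [12, Ch. 6].

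**(S3)** The B-splines $B_1,\dots,B_K$ form a basis of $\mathbb S$. They are nonnegative and sum to one, and $B_1(0)=B_K(1)=1$. Each is supported on at most $k$ consecutive intervals, and $B_iB_j=0$ if $|i-j|\ge k$. Finally $\|\sum c_jB_j\|_2^2\asymp h\sum c_j^2$ [6, Ch. 5].

Write $\langle f,g\rangle_n=\int f^\top g\,dQ_n$, with associated norm $\|\cdot\|_n$, and let $\|\cdot\|_Q$ be the norm of $L^2(Q)$. Let $P$ and $\Pi$ be the orthogonal projections onto $\mathbb S$ for these two norms, acting entrywise. The least squares spline is $\hat x_n=Py$. Its error is

$$e=\hat x_n-x^*=b+z,\qquad b=Px^*-x^*,\qquad z=P\epsilon .$$

From now on $r=\min(k,m+1)\ge2$.

**Proposition 3.2 (Regression splines).** *Under (A1) and (A4), the following hold for large $n$.*

**(i)** *$\|s\|_n=(1+o(1))\|s\|_Q$ uniformly in $s\in\mathbb S$, and $\|Pf\|_\infty\lesssim\max_i|f(t_i)|$ for all $f$.*

**(ii)** *$\|b\|_\infty+h\|\dot b\|_2\lesssim h^r$, and $E\big(\|z\|_2^2+h^2\|\dot z\|_2^2\big)\lesssim(nh)^{-1}$.*

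**(iii)** *For a linear form $L$ on $\mathbb S^d$, the standard deviation of $L(z)$ is*

$$\tau(L)=\frac1{\sqrt n}\ \sup_{0\ne s\in\mathbb S^d}\frac{L(\Sigma^{1/2}s)}{\|s\|_n}.\tag{3.3}$$

*For every sequence of nonzero forms, $L_n(z)/\tau(L_n)\rightsquigarrow N(0,1)$.*

*Proof.* (i) For absolutely continuous $f$, integration by parts gives

$$\Big|\int f\,d(Q_n-Q)\Big|\le\Delta\int|\dot f| .\tag{3.4}$$

For $f=s^2$ the right-hand side is $O(\Delta/h)\|s\|_Q^2$, by (S1). This proves the first claim, and shows that $P$ is well defined.

By (S3), the spectrum of the band matrix $G=(h^{-1}\langle B_i,B_j\rangle_n)$ therefore lies in a fixed interval $[c,C]$ with $c>0$. A row of $(I-G/C)^l$ has at most $2kl+1$ nonzero entries, each of modulus at most $(1-c/C)^l$. Hence $G^{-1}=C^{-1}\sum_{l\ge0}(I-G/C)^l$ has bounded absolute row sums.

The B-spline coefficients of $Pf$ are obtained by applying $G^{-1}$ to the numbers $h^{-1}\langle B_j,f\rangle_n$. These are $O(\max_i|f(t_i)|)$, because the support of $B_j$ has $Q_n$-mass $O(h+\Delta)=O(h)$. Since the $B_j$ are nonnegative and sum to one, the second claim follows.

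(ii) Let $s$ approximate $x^*$ as in (S2). Then $b=P(x^*-s)-(x^*-s)$, and the bounds on $b$ follow from (i) and (S1). As $P$ is an orthogonal projection of rank $K$, we have $E\|z\|_n^2=K\operatorname{tr}\Sigma/n$. Again (i) and (S1) give the rest.

(iii) Let $g\in\mathbb S^d$ represent the form $s\mapsto L(\Sigma^{1/2}s)$ for $\langle\cdot,\cdot\rangle_n$, and put $\epsilon_i'=\Sigma^{-1/2}\epsilon_i$. Then

$$L(z)=\langle g,P\epsilon'\rangle_n=\frac1n\sum_ig(t_i)^\top\epsilon_i' .$$

The variance is $\|g\|_n^2/n$, which is (3.3). Thus $L(z)/\tau(L)=\sum v_i^\top\epsilon_i'$, with $v_i=g(t_i)/(\sqrt n\|g\|_n)$. We have $\sum|v_i|^2=1$, and $\mu=\max|v_i|\lesssim(nh)^{-1/2}\to0$ by (S1) and (i). Lindeberg's sum at level $\varepsilon$ is at most $E\big[|\epsilon_1'|^2;|\epsilon_1'|>\varepsilon/\mu\big]$, which tends to zero. □

To state the theorem, put

$$\eta_n=h+\Delta/h+\|a/q-\Pi(a/q)\|_2 .$$

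By (S2) and the density of smooth functions, $\Pi f\to f$ for every $f\in L^2$. Hence $\eta_n\to0$.

We call a sequence *asymptotically $N(0,V_n)$* if the matrices $V_n$ are bounded and the difference between its characteristic function and that of $N(0,V_n)$ tends to zero pointwise.

**Theorem 3.1 (Asymptotic normality and rates).** *Assume (A1)–(A4) and $nh^3\to\infty$.*

**(i)** *Suppose that $w(0)=w(1)=0$, $nh^4\to\infty$ and $\sqrt n\,h^r\eta_n\to0$. (The last condition holds whenever $\sqrt n\,h^r$ is bounded.) Then*

$$\sqrt n(\hat\theta_n-\theta^*)\rightsquigarrow N(0,V),\qquad V=\int\frac{a\Sigma a^\top}{q},$$

*and $V$ is positive definite.*

**(ii)** *For arbitrary boundary values of $w$,*

$$\hat\theta_n-\theta^*=O_P\big(h^r+(nh)^{-1/2}\big).$$

*If $nh^{2r+1}=O(1)$, the error is therefore $O_P((nh)^{-1/2})$. In that case $\sqrt{nh}\,(\hat\theta_n-\theta^*-\beta_n)$ is asymptotically $N(0,V_n)$, where $\beta_n=\Gamma(b)=O(h^r)$ and $V_n=nh\operatorname{Cov}\Gamma(z)$. The centering $\beta_n$ can be omitted if $nh^{2r+1}\to0$. Moreover $\liminf u^\top V_nu>0$ whenever $u^\top W(0)\ne0$ or $u^\top W(1)\ne0$.*

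*In case (ii), if $k\ge m+1$, the orders of the squared bias and of the variance are balanced at $K\asymp n^{1/(2m+3)}$. Then $\hat\theta_n-\theta^*=O_P(n^{-(m+1)/(2m+3)})$.*

*Proof.* Put $\rho_n=h^r+(nh)^{-1/2}$. By Proposition 3.2(ii),

$$\|e\|_2=O_P(\rho_n),\qquad\|e\|_{H^1}=O_P(\rho_n/h)=o_P(1).$$

In particular $\hat x_n$ takes its values in $\mathcal K$ with probability tending to one.

Fix $u\in\mathbb R^p$ and let $L=u^\top\Gamma$. From $|\Gamma(f)|\lesssim\|f\|_\infty$ we get $\beta_n=O(h^r)$ and, by (3.3) and (S1), $\tau(L)\lesssim(nh)^{-1/2}$. So $\Gamma(e)=O_P(\rho_n)$, and Proposition 3.1 yields

$$\hat\theta_n-\theta^*=\beta_n+\Gamma(z)+O_P(\rho_n^2/h).\tag{3.5}$$

*Case (ii).* The remainder in (3.5) is $o_P(\rho_n)$. This gives the rate and, by Proposition 3.2(iii), the normality.

If $v=W(0)^\top u\ne0$, take $\Sigma^{1/2}s=-B_1v$ in (3.3). The numerator is $|v|^2+o(1)$ and the denominator is $O(h^{1/2})$, so $\tau(L)\gtrsim(nh)^{-1/2}$. The other endpoint is treated with $B_K$. Finally, the order of $\rho_n$ is smallest for $h\asymp n^{-1/(2r+1)}$, and this mesh satisfies $nh^3\to\infty$.

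*Case (i).* The remainder in (3.5) is $O_P\big(h^{2r-1}+(nh^2)^{-1}\big)$. This is $o_P(n^{-1/2})$, since $h^{2r-1}\le h^r\eta_n$.

Here $\Gamma(f)=\int(a/q)f\,dQ$. Let $S=\Pi(a/q)$. The normal equations give $\int Sb\,dQ_n=0$. Hence, by (3.4), (S1) and Proposition 3.2(ii),

$$\beta_n=\int(a/q-S)\,b\,dQ+\int Sb\,d(Q-Q_n)=O(h^r\eta_n)=o(n^{-1/2}).$$

With $f=\Sigma^{1/2}a^\top u/q$ we have $L(\Sigma^{1/2}s)=\int f^\top s\,dQ$. So (3.3) and Proposition 3.2(i) give

$$n\,\tau(L)^2=(1+o(1))\|\Pi f\|_Q^2\longrightarrow\|f\|_Q^2=u^\top Vu .$$

Proposition 3.2(iii) and the Cramér–Wold device give the limit law.

If $u^\top Vu=0$, then $u^\top a=0$, so $\varphi=u^\top W$ solves $\dot\varphi=-\varphi A$ with $\varphi(0)=0$. Thus $\varphi=0$, and $u^\top=\int\varphi D=0$. □

**Remark 3.1 (Admissible meshes).** Case (i) applies for every $k\ge2$ and $m\ge1$. Suppose that $\Delta=o(n^{-1/4})$; the conditions of [3] even require $\Delta=o(n^{-1/2})$. If $r\ge3$, any $n^{-1/4}\ll h\lesssim n^{-1/(2r)}$ is admissible. If $r=2$, take uniform knots with $h\sim\lambda n^{-1/4}$. The bias condition holds for each fixed $\lambda$, hence also when $\lambda=\lambda_n\to\infty$ slowly enough.

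**Remark 3.2 (Order of the spline).** The condition $k\ge m+1$ in the last sentence of the theorem is implicit in [3], whose Proposition 3.2 takes the smoothness index to be at most $k$.

## 4. The conditions on the mesh

### 4.1. The printed condition

The sequence of forms in Proposition 3.2(iii) is arbitrary, so the distribution functions there converge uniformly over all nonzero forms. A standard normal variable gives mass less than $1/5$ to any interval of length $1/2$. Hence, for large $n$, every variable $X=c+L(z)$ with standard deviation $\tau$ satisfies

$$\Pr(|X|<\tau/4)\le1/4 .\tag{4.1}$$

For a family $(X_j)$ of such variables, Markov's inequality applied to $\sum\tau_j^2\,1\{|X_j|<\tau_j/4\}$ gives

$$\Pr\Big(\sum X_j^2\ge\tfrac1{32}\sum\tau_j^2\Big)\ge\tfrac12 .\tag{4.2}$$

The same holds with integrals in place of sums.

**Proposition 4.1 (Consistency of the derivative).** *Under (A1) and (A4), $\|\dot{\hat x}_n-\dot x^*\|_2\to0$ in probability if and only if $nh^3\to\infty$.*

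*Proof.* Sufficiency is Proposition 3.2(ii). Conversely, let $\tau_t$ be the standard deviation of the first coordinate of $\dot e(t)$. Take $\Sigma^{1/2}s=\pm(B_j,0,\dots,0)^\top$ in (3.3). As at most $k$ of the $\dot B_j(t)$ are nonzero,

$$\tau_t^2\gtrsim(nh)^{-1}\sum_j\dot B_j(t)^2 .\tag{4.3}$$

Each $B_j$ vanishes at one end of its support, so $\|\dot B_j\|_2^2\gtrsim h^{-2}\|B_j\|_2^2\asymp h^{-1}$. Therefore $\int\tau_t^2\,dt\gtrsim(nh^3)^{-1}$, and (4.2) concludes. □

Theorem 3.1 of [3] assumes this consistency, through the conditions of its Proposition 2.1. It also assumes $n^{1/2}h\to0$, which forces $nh^3\to0$. Its hypotheses are thus incompatible. The next example shows that the mesh condition is the one to change.

**Example 4.1 (Both rates fail when $n^{1/2}h\to0$).** Let $F(x,\theta)=(0,\theta x_1)^\top$, $\Theta=[-1,1]$, $\theta^*=0$ and $x^*\equiv(1,0)^\top$. Take $t_i=i/n$, linear splines on uniform knots with $h\to0$ and $nh\to\infty$, and a smooth weight that is positive on $(0,1)$. Let the coordinates of the errors be independent symmetric signs.

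The spline $\hat x=(1+z_1,z_2)^\top$ is bounded, by Proposition 3.2(i). One may therefore cut $F$ off outside a large ball to meet the compactness conditions of [3]. The estimator is $Y/\int w\hat x_1^2$ truncated to $\Theta$, where $Y=\int w\hat x_1\dot z_2$.

Put $X_j=\int w\hat x_1\dot B_j$. If $B_j$ is supported in $[1/4,3/4]$, then $|\int wB_{j+1}\dot B_j|\gtrsim1$, so (3.3) gives $\operatorname{Var}X_j\gtrsim(nh)^{-1}$. By (4.2), $\sum X_j^2\gtrsim(nh^2)^{-1}$ with probability at least $1/2$.

Given $z_1$, the variable $Y$ is a linear form in $z_2$. Taking $s=\sum X_jB_j$ in (3.3) shows that its conditional variance is $\gtrsim(nh)^{-1}\sum X_j^2$. By (4.1), with probability at least $3/8$,

$$|\hat\theta_n|\gtrsim\min\big(1,\ n^{-1}h^{-3/2}\big).$$

So $\sqrt n\,\hat\theta_n$ is not bounded in probability if $nh^3\to0$. If $n^{1/2}h\to0$, even $\sqrt{nh}\,\hat\theta_n$ is not.

### 4.2. The condition $nh^4\to\infty$

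This condition only serves to make the term $T$ of (3.2) negligible. We show that it is superfluous for smoother fields, but cannot be removed under (A1)–(A4) alone. The orders $(nh^2)^{-1}$ and $n^{-1}h^{-3/2}$ that appear here were found by Lian [10] for a related local polynomial estimator.

**Proposition 4.2 (Smoother fields).** *Suppose that $w$ is Lipschitz, and that $D_1D_2F(t,x,\theta^*)$ is Lipschitz in $(t,x)$ near the graph of $x^*$. Then Theorem 3.1(i) holds without the condition $nh^4\to\infty$.*

*Proof.* We have $h^{r+1}=o(n^{-1/2})$ and $nh^3\to\infty$. Therefore $\rho_n^2$, $h^{-3/2}\rho_n^3$ and $h^{r-1}\rho_n$ are all $o(n^{-1/2})$. By (3.2), it suffices to show that $T=o_P(n^{-1/2})$.

By Taylor's formula, each coordinate of $T$ equals $\int e^\top H\dot e+O(\|e\|_\infty\|e\|_2\|\dot e\|_2)$, where the matrix $H$ is Lipschitz and vanishes at $0$ and $1$. By (S1), the error is $O_P(h^{-3/2}\rho_n^3)$. Replacing $e$ by $z$ in the integral costs $O_P(h^{r-1}\rho_n)$.

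Write $z=\sum\ell_i\epsilon_i$ with deterministic $\ell_i\in\mathbb S$. For scalar errors, Proposition 3.2 says that

$$\sum_i\big(\|\ell_i\|_2^2+h^2\|\dot\ell_i\|_2^2\big)\lesssim\frac1{nh},\qquad\sum_i\Big(\int\ell_if\Big)^2\lesssim\frac{\|f\|_2^2}n .$$

Now $\int z^\top H\dot z=\sum_{i,j}\epsilon_i^\top M_{ij}\epsilon_j$, with $M_{ij}=\int\ell_i\dot\ell_jH$. Since $M_{ii}=-\frac12\int\ell_i^2\dot H$, the diagonal part is $O_P((nh)^{-1})$. The second moment of the off-diagonal part is at most a constant times

$$\sum_{i,j}|M_{ij}|^2\lesssim\frac1n\sum_j\|\dot\ell_j\|_2^2\lesssim\frac1{n^2h^3}=o(n^{-1}).\tag{4.4}$$

□

For such fields, Brunel's parametric conclusion thus holds under his own hypotheses once $n^{1/2}h\to0$ is weakened to $n^{1/2}h^r\to0$.

**Example 4.2 (A field that is only continuous in time).** Let $d=1$, $F=\theta(1+\psi(t)x)$ with $\psi$ continuous, $\theta^*=0$ and $x^*\equiv0$. Keep the other choices of Example 4.1, with $w(0)=w(1)=0$, $nh^3\to\infty$ and $nh^4\to0$. All hypotheses of Theorem 3.1(i) hold, except $nh^4\to\infty$.

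Here $JT=\int w\psi z\dot z$. Its off-diagonal part is $o_P(n^{-1/2})$ by (4.4), which only uses the boundedness of $H$. Its diagonal part is the constant $\frac12\int w\psi\dot v$, where $v=\sum\ell_i^2$.

On each knot interval $\dot v$ is affine, with slope $2\tau_t^2\gtrsim(nh^3)^{-1}$ by (4.3). Hence $\sqrt n\int w|\dot v|\gtrsim(nh^4)^{-1/2}\to\infty$. The Banach–Steinhaus theorem provides a continuous $\psi$ for which $\sqrt n\int w\psi\dot v$ is unbounded. By (3.2), $\sqrt n\,\hat\theta_n$ is then not bounded in probability.

## 5. Conclusion

The asymptotics of the two-step estimator follow from the expansion (3.5) and the variance formula (3.3). The weight decides the rate through the norm of $\Gamma$ on the spline space, and no general theory of series estimators is needed. Propositions 2.1 and 3.1 are deterministic and do not involve splines, so they apply to any first step that is consistent in $H^1$.
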